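# Dimension-Free Robust Versions of Arbitrary Gaussian Tests for Localized Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension far exceeds the sample size, Gaussian approximations for heavy-tailed data are available only for special statistics, most notably maxima. We show that every statistic has a robust counterpart under three conditions: the one-dimensional projections of the data have $q>2$ bounded moments, an upper bound on the covariance matrix is available, and the mean lies within Mahalanobis distance $r=o(1)$ of a reference point. For a suitable $m=(1-o(1))n$, every rule with $k$ outcomes based on $m$ Gaussian observations then has a version based on $n$ heavy-tailed observations that selects each outcome with at most $k^{o(1)}$ times its Gaussian probability. In particular, *the power function of any test* is reproduced on this neighborhood, with an error that *does not depend on the dimension*. We also show that the conclusion fails if $q=2$, if $r$ does not vanish, or if the dependence on $k$ is removed. The construction is explicit, but it is not claimed to be computationally efficient.

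## 1 Introduction

Many procedures for high-dimensional means are designed for the model in which one observes $G\sim N(\mu,\Sigma/n)$ in $\mathbb R^p$. Examples include tests based on maxima, other norms, scan statistics and higher criticism, and their power is often known precisely [8]. The usual way to carry such a procedure over to non-Gaussian data is a central limit theorem for its acceptance region. For general convex regions, the available bounds require $p$ to be a small power of $n$ [2]. For rectangles, $p$ may grow exponentially [4], and near $n^{-1/2}$ rates are now known without restrictions on the correlations [5, 13].

Heavy tails add an obstacle, because the approximation of the maximum of sample means breaks down once $p$ exceeds a power of $n$ [9]. Liu and Lopes [12] addressed this with a truncated and partially standardized max statistic. Under $L^{4+\delta}$-$L^2$ moment equivalence and variance decay, together with conditions on densities and correlations, they obtained a bootstrap approximation whose rate is free of $p$. Without variance decay, trimmed and winsorized means have been analyzed when $\log p$ is a small power of $n$ [10, 17]. Most recently, Su [18] showed that with $q$ marginal moments and unknown covariance, simultaneous intervals can attain their Gaussian widths if and only if $\log p=o(n^{(q-2)/(2q-2)})$. There is also work on recovering Gaussian rates or constants in particular estimation problems [3, 7, 15].

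Each of these results is tied to a particular statistic or loss. In [12], moreover, independence of the dimension comes from variance decay, which confines the maximizing index to a small set. This raises a more basic question. Is moment equivalence by itself enough to make heavy-tailed data as useful for testing as Gaussian data, for every test and in every dimension?

We show that it is, provided that a covariance bound $\Sigma_0$ is available and the mean is within distance $r=o(1)$ of a reference point in the metric of $\Sigma_0$. Let $d$ be any rule with $k$ outcomes, and let $G_m\sim N(\mu,\Sigma_0/m)$. We construct a rule $\hat d$ from $X_1,\dots,X_n$ such that

$$
\mathbf P(\hat d=a)\ \le\ k^{\eta}\,\mathbf P\big(d(G_m)=a\big),\qquad a=1,\dots,k, \tag{1}
$$

where $\eta\to0$ and $m/n\to1$ at rates that involve neither $p$ nor $d$. No convexity, smoothness, variance decay or density is assumed. Because (1) is multiplicative, it controls error probabilities at arbitrarily small significance levels. With four moments and $r\ge n^{-1/2}$, the power function of any test can also be matched at the same sample size $m=n$, with additive error $\mathcal O(n^{1/4}r)$.

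The neighborhood $r=o(1)$ is much larger than the usual $n^{-1/2}$ neighborhood. For instance, when $\Sigma_0=I$, it contains $s$-sparse means with entries of order $\sqrt{\log(p)/n}$ whenever $s\log p=o(n)$. We prove that it cannot be enlarged, and that two moments do not suffice. We also prove that no single function of the data is close to $G_m$ in total variation throughout the model. In the language of comparison of experiments [11, 19], the deficiency for $k$-decision problems tends to zero uniformly in $p$ for each fixed $k$, whereas the full Le Cam deficiency does not.

The proof replaces Gaussian increments by observations one at a time, as in Lindeberg's method. The idea that moment equivalence can make such replacements independent of the dimension appears in the invariance principle of [14], which concerns low-degree polynomials. The linear factors in our update are familiar from betting methods [20], and heat-flow constructions were recently used to obtain confidence sets of Gaussian limiting size [16]. Our additional step is to update the entire decision rule, and to truncate its logarithmic gradient in such a way that the truncation has no net cost.

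The results do not contain the theorem of [12]. Our rate is slower, our rule involves nested Gaussian integrals, and the covariance must be bounded by a known or estimated matrix. Section 4.2 shows how to estimate both that matrix and the reference point when the effective rank is $o(n)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. The law of $U$ is $\mathcal L(U)$, and $d_{\rm TV}$ is the total variation distance. The standard normal distribution function is $\Phi$. Lastly, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

## 2 Method

A *$k$-valued rule*, with $k\ge2$, is a Borel map $\psi=(\psi_1,\dots,\psi_k)$ from $\mathbb R^p$ to the set of probability vectors. Its decision $d(y)$ equals $a$ with probability $\psi_a(y)$. A test is a 2-valued rule.

The inputs to the method are a rule $\psi$, a number $\varepsilon\in(0,1/2]$, and the quantities $(\mu_0,\Sigma_0,q,K,r)$ in Assumption 1 below. After applying the map $x\mapsto\Sigma_0^{-1/2}(x-\mu_0)$ to the data and transforming the rule accordingly, we may take $\mu_0=0$ and $\Sigma_0=I$. Define

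$$
m=(1-\varepsilon)n,\quad \lambda=1+\frac\varepsilon2,\quad
\gamma=c_0\Big\{\frac r\varepsilon+\Big(\frac{r^{q-2}}{\varepsilon}\Big)^{\frac1{q-1}}\Big\},\quad
\theta=1+\gamma,\quad \kappa=\frac{16r}{\gamma}, \tag{2}
$$

where $c_0$ is a sufficiently large constant depending only on $(q,K)$. Choose an integer $N$ so that $h=m/N$ satisfies $h\le c_1(\gamma/m)^2$, where $c_1>0$ is a sufficiently small absolute constant.

Independently of the data, draw i.i.d. Bernoulli$(\lambda h)$ variables $B_1,\dots,B_N$, conditioned on $B_1+\dots+B_N\le n$. Starting from $w_0(y)=\psi(y/m)$, we construct random rules $w_1,\dots,w_N$. The rule $w_l$ is obtained from $w_{l-1}$ by carrying out three operations at each $y\in\mathbb R^p$.

**Smoothing.** With $\mathbf E_Z$ denoting integration over $Z\sim N(0,I)$, let

$$
\bar w_a=\mathbf E_Z\,w_{l-1,a}(y+\sqrt hZ),\qquad
v_a=\frac{\mathbf E_Z\big[Z\,w_{l-1,a}(y+\sqrt hZ)\big]}{\sqrt h\,\bar w_a},
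$$

where $v_a=0$ if $\bar w_a=0$. Thus, $v_a$ is the gradient of $\log\bar w_a$ at $y$.

**Truncation.** Let

$$
\tilde v_a=v_a1\{\|v_a\|\le\kappa\},\qquad \bar v=\sum_b\bar w_b\tilde v_b,\qquad u_a=\tilde v_a-\bar v .
$$

Put $s_a=\|v_a\|^2$ if $\|v_a\|\le\kappa$, and $s_a=\|v_a\|^2/4$ otherwise. Define the compensating drift

$$
g_a=\frac\gamma2\big(s_a-\|u_a\|^2\big)-r\|v_a-u_a\| .
$$

**Updating.** Letting $X$ denote the first observation that has not yet been used, set

$$
w_a'=\begin{cases}\bar w_a\,\big(1+\langle u_a,X\rangle/\lambda\big)_+ & \text{if } B_l=1,\\[2pt]
\bar w_a\exp(hg_a)&\text{if } B_l=0,\end{cases}
\qquad\quad w_{l,a}(y)=\frac{w_a'}{\sum_bw_b'} .
$$

An observation is used only when $B_l=1$, and the same one is used for all $y$. The denominator is at least 1, by Lemma 1. Finally, the robust rule $\hat d$ selects $a$ with probability proportional to $w_{N,a}(0)^{\theta}$.

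To interpret the construction, regard $y$ as the sum of the $N-l$ Gaussian increments that have not yet been replaced. Smoothing accounts for the noise in one increment, and the factor $1+\langle u_a,X\rangle/\lambda$ accounts for its unknown mean. For each pair $(a,y)$, this factor involves only one projection of $X$, which is why the dimension does not enter the analysis. A steep gradient would make the factor unstable, and so it is discarded. But where the gradient is steep, smoothing substantially decreases the average of the convex function $w_a^\theta$. The drift $g_a$ uses this gain to pay for the truncation.

## 3 Theory

The bounds in Theorems 1 and 2 are non-asymptotic. Their constants depend only on $(q,K)$.

**Assumption 1.** There are known $\mu_0\in\mathbb R^p$, positive definite $\Sigma_0$, and numbers $q>2$, $K\ge1$, $r>0$, as well as an unknown $\mu\in\mathbb R^p$, such that the following conditions hold for all $i\le n$ and $v\in\mathbb R^p$. Here, $\mathbf E_{i-1}$ denotes expectation given $X_1,\dots,X_{i-1}$.

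(i) $\mathbf E_{i-1}X_i=\mu$, and $\|\Sigma_0^{-1/2}(\mu-\mu_0)\|\le r$.

(ii) $\mathbf E_{i-1}\langle v,X_i-\mu\rangle^2\le v^\top\Sigma_0v$.

(iii) $\mathbf E_{i-1}|\langle v,X_i-\mu\rangle|^q\le K^q(v^\top\Sigma_0v)^{q/2}$.

**Remarks.** For i.i.d. data with covariance $\Sigma\preceq\Sigma_0$, condition (iii) follows from $L^q$-$L^2$ moment equivalence. The matrix $\Sigma$ may be unknown and singular. When testing $\mu=\mu_0$, the distance restriction in (i) holds automatically under the null hypothesis, and it only limits the alternatives at which power is guaranteed.

**Examples.** The elliptical and separable models in [12, Proposition 1] satisfy (ii) and (iii) with $q=4+\delta$. Dependent data are also allowed. For example, one may take $X_i=\mu+A_i\zeta_i$, where $A_i$ is a function of the past with $A_iA_i^\top\preceq\Sigma_0$, and the $\zeta_i$ are i.i.d. centered isotropic vectors with $L^q$-$L^2$ moment equivalence. In this case, the sample mean need not be asymptotically normal even when $p=1$.

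Recall that $G_m\sim N(\mu,\Sigma_0/m)$. We now state the main result.

**Theorem 1.** *There is a constant $c=c(q,K)$ with the following property. Let $\varepsilon\in(0,1/2]$ and $m=(1-\varepsilon)n$, and suppose that*

$$
\eta:=c\Big\{\frac r\varepsilon+\Big(\frac{r^{q-2}}\varepsilon\Big)^{\frac1{q-1}}+e^{-n\varepsilon^2/8}\Big\}\le1 .
$$

*Then, for every $p$ and every $k$-valued rule $d$, the rule $\hat d$ of Section 2 satisfies*

$$
\mathbf P(\hat d=a)\le k^\eta\,\mathbf P\big(d(G_m)=a\big),\qquad a=1,\dots,k,
$$

*under every distribution that satisfies Assumption 1. In particular, $d_{\rm TV}\big(\mathcal L(\hat d),\mathcal L(d(G_m))\big)\le\eta\log k$.*

**Remarks.** For every non-negative loss function, the risk of $\hat d$ is at most $k^\eta$ times the Gaussian risk of $d$. This holds at each $\mu$ in the neighborhood, and the same $\hat d$ serves for all loss functions.

The next result compares equal sample sizes, and it extends the conclusion to real-valued statistics. Put $\delta_n=n^{-1/2+1/(q\wedge4)}$, so that $\delta_n=n^{-1/4}$ when $q\ge4$.

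**Theorem 2.** *Let $r=R/\sqrt n$ with $R\ge1$. There is a constant $c=c(q,K)$ such that the following statements hold for every $p$.*

*(i) For every $k$-valued rule $d$, there is a rule $\hat d$ such that, under every distribution satisfying Assumption 1,*
$$
d_{\rm TV}\big(\mathcal L(\hat d),\mathcal L(d(G_n))\big)\le cR\,\delta_n\log k .
$$

*(ii) For every Borel function $T:\mathbb R^p\to\mathbb R$, there is a randomized statistic $\hat T$ such that, under every distribution satisfying Assumption 1,*
$$
\sup_{s\in\mathbb R}\big|\mathbf P(\hat T\le s)-\mathbf P(T(G_n)\le s)\big|\le cR\,(R^2+\log n)\,\delta_n .
$$

**Remarks.** Matching a distribution at a single value of $\mu$ would be trivial, since the data could be ignored. The point is that one statistic works throughout the neighborhood. We do not know whether the rate $\delta_n$ is optimal.

To examine the necessity of the conditions, define

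$$
\Delta(n,m,r,k)=\sup_{p,\,d}\ \inf_{\hat d}\ \sup_{P}\ d_{\rm TV}\big(\mathcal L(\hat d),\mathcal L(d(G_m))\big).
$$

Here, $d$ ranges over $k$-valued rules, $\hat d$ over all randomized rules based on $n$ observations, and $P$ over i.i.d. models that satisfy Assumption 1 with $\mu_0=0$ and $\Sigma_0=I$. This quantity is non-decreasing in $r$ and $k$. In this definition only, we also allow $q=2$.

**Theorem 3.** *Fix $q\ge2$ and $K\ge3\sqrt q$.*

*(i) Let $q>2$, and fix $k\ge2$. There is a sequence $m_n$ with $m_n/n\to1$ and $\Delta(n,m_n,r_n,k)\to0$ if and only if $r_n\to0$. Moreover, if $r\in(0,1]$ is fixed and $\liminf m_n/n>(1+r^2/4)^{-1/2}$, then $\liminf\Delta(n,m_n,r,2)\ge1/2$.*

*(ii) Let $q=2$. Then $\Delta(n,m,n^{-1/2},2)\ge1/100$ for all large $n$ and all $m\ge0.9n$.*

*(iii) Let $q>2$. There is a constant $c=c(q)$ such that $\Delta(n,m,n^{-1/2},k)\ge1/250$ for all large $n$, whenever $m\ge n/2$ and $\log k\ge cn\log n$.*

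**Remarks.** The obstruction in (i) is the ordinary max test, applied to independent bounded coordinates. The example in (ii) has uniformly sub-Gaussian coordinates, and so coordinate-wise moment bounds cannot replace Assumption 1(iii). Part (iii) shows that the robust rule must be tailored to $d$: if one data-based vector approximated $G_m$ on all Borel sets, then $\Delta$ would be small for every $k$.

## 4 Applications

### 4.1 Tests and confidence sets

The following statements are direct consequences of Theorems 1 and 2 with $k=2$, under the conditions of those results.

**Finite-sample tests.** Suppose that a test based on $G_m$ has level $2^{-\eta}\alpha$. Then its robust version has level $\alpha$. At every alternative in the neighborhood, its type II error is at most $2^\eta$ times the Gaussian one.

**Confidence sets.** Let $A$ be any Borel set with $\mathbf P(G_m-\mu\notin A)\le2^{-\eta}\alpha$. For example, $A$ may be a rectangle with the partially standardized side lengths of [12]. Let $\hat{\mathcal C}$ be the set of $x$ for which the robust version of this test accepts when it is applied to $X_1-x,\dots,X_n-x$. Then, for *every* $\mu\in\mathbb R^p$, we have $\mathbf P(\mu\in\hat{\mathcal C})\ge1-\alpha$, and

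$$
\mathbf P(x\in\hat{\mathcal C})\le2^\eta\,\mathbf P(G_m-x\in A)\qquad\text{whenever }\|\Sigma_0^{-1/2}(x-\mu)\|\le r .
$$

**Minimax testing.** Let $\Theta_0$ and $\Theta_1$ be arbitrary subsets of the neighborhood. Let $\mathcal E(n)$ be the minimax sum of the two error probabilities under Assumption 1, and let $\mathcal E_G(m)$ be its counterpart for $G_m$. If $K\ge\sqrt q$, then Gaussian data belong to the model, and

$$
\mathcal E_G(n)\ \le\ \mathcal E(n)\ \le\ 2^\eta\,\mathcal E_G(m).
$$

Thus, a Gaussian detection boundary whose hypotheses lie in a ball of radius $o(1)$ remains valid, including its constant, for heavy-tailed data with dependent coordinates.

**Max statistics.** Let $\Sigma_0=I$, $q=4$ and $p\to\infty$. Suppose that one coordinate of $\mu$ equals $(\sqrt{2\log p}+b)/\sqrt n$ for a fixed $b$, and that the others are zero. The level $\alpha$ Gaussian max test has limiting power $\alpha+(1-\alpha)\Phi(b)$. By Theorem 2, its robust version has the same limiting size and power when $\log p=o(n^{1/2})$. By comparison, Gaussian calibration of the maximum of sample means can fail when $\log p$ is of order $n^{1/3}$, even with light tails [6].

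### 4.2 Unknown covariance and unrestricted means

Both $\mu_0$ and $\Sigma_0$ can be computed from a hold-out set $X'$.

**Proposition 1.** *Suppose that the data are i.i.d. with arbitrary mean $\mu\in\mathbb R^p$ and unknown covariance $\Sigma\ne0$. Assume $L^4$-$L^2$ moment equivalence with a fixed known constant, and assume that $\operatorname{tr}(\Sigma)/\|\Sigma\|_{\rm op}\le\rho_n$ for a known sequence $\rho_n=o(n)$. Then there are deterministic sequences $t_n,\eta_n\to0$ and $m=(1-o(1))n$, and an estimate $\hat\Sigma$ based on $o(n)$ hold-out observations, with the following property. Every $k$-valued rule $d$, which may depend measurably on $X'$, has a version $\hat d$ such that, with probability tending to one uniformly over the model,*

$$
\Sigma\preceq\hat\Sigma\preceq\Sigma+2t_n\|\Sigma\|_{\rm op}I
\qquad\text{and}\qquad
\mathbf P(\hat d=a\mid X')\le k^{\eta_n}\,\mathbf P(d(\hat G)=a\mid X')\ \text{ for all }a,
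$$

*where $\mathcal L(\hat G\mid X')=N(\mu,\hat\Sigma/m)$.*

To test $\mu=0$, one may therefore choose any statistic and calibrate it by the Gaussian bootstrap distribution $N(0,\hat\Sigma/m)$. The robust version has the same asymptotic size, and it matches the power of that test at every $\mu\in\mathbb R^p$. Note that the benchmark has covariance $\hat\Sigma$, rather than $\Sigma$. Under the variance decay $\sigma_{(j)}^2\asymp j^{-2\beta}$ of [12], the effective rank condition holds for every $p$ if $\beta>1/2$, and for $p^{1-2\beta}=o(n)$ if $\beta<1/2$.

---

# Supplementary Material

Appendix A sets conventions. Appendix B reduces Theorem 1 to two one-step bounds, which are proved in Appendices C and D. Appendices E–G prove Theorem 2, Theorem 3 and Proposition 1. Appendix H states a background result that is needed only for Proposition 1.

## A Preliminaries

**Conventions.** In Appendices A–F, we take $\mu_0=0$ and $\Sigma_0=I$, so that $\|\mu\|\le r$. In Appendices A–D, the letter $C$ denotes an absolute constant. We take $c_0\ge16$, and we take $c=2c_0$ in Theorem 1. The condition $\eta\le1$ and the definitions (2) then give

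$$
\gamma\le\tfrac12,\qquad r\le\frac{\varepsilon}{32},\qquad
\kappa\le\frac{16\varepsilon}{c_0}\le\tfrac12,\qquad
\frac{\kappa^{q-2}}{\gamma}\le\frac{16^{q-2}\varepsilon}{c_0^{q-1}} . \tag{3}
$$

Since $m\ge1/2$, we also have $h\le c_1$, and so $h$ may be assumed smaller than any absolute constant.

**The unconditioned construction.** Put $X_i=\mu$ for $i>n$, which preserves Assumption 1. We first analyze the construction with i.i.d. variables $B_l$, without conditioning on their sum. Let $\mathcal F_l$ be generated by $B_1,\dots,B_l$ and the observations used in the first $l$ steps. Because the $B_l$ are independent of the data, the next unused observation satisfies Assumption 1 conditionally on $\mathcal F_{l-1}$ and $B_l$. By induction and Fubini's theorem, $w_l(y)$ is jointly measurable in $y$ and the underlying randomness.

## B Proof of Theorem 1

Fix $l$, $a$ and $y$, and define

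$$
\Gamma_a=\bar w_a^{\,\theta}\exp\Big\{\theta h\Big(\langle v_a,\mu\rangle+\frac\gamma2s_a\Big)\Big\}.
$$

Propositions 2 and 3 below show that

$$
\mathbf E\big(w_{l,a}(y)^\theta\mid\mathcal F_{l-1}\big)\ \le\ e^{12h^2}\,\Gamma_a\ \le\ e^{Ch^{3/2}}\,\mathbf E_Z\,w_{l-1,a}(y+h\mu+\sqrt hZ)^\theta . \tag{4}
$$

Let $Y_j\sim N(jh\mu,jhI)$ be independent of the construction, and put $A_l=\mathbf E\,w_{l,a}(Y_{N-l})^\theta$. Integrating (4) with respect to the law of $Y_{N-l}$ gives $A_l\le e^{Ch^{3/2}}A_{l-1}$. Also, $Y_N/m$ has the law of $G_m$, and so

$$
A_0=\mathbf E\,\psi_a(G_m)^\theta\le\mathbf P(d(G_m)=a).
$$

We have $CNh^{3/2}=Cm\sqrt h\le\gamma\log2$ when $c_1$ is small enough. Since $Y_0=0$, it follows that

$$
\mathbf E\,w_{N,a}(0)^\theta\le2^\gamma\,\mathbf P(d(G_m)=a).
$$

Any probability vector $w$ satisfies $\sum_bw_b^\theta\ge k^{-\gamma}$. Hence, the unconditioned construction selects $a$ with probability at most $(2k)^\gamma\,\mathbf P(d(G_m)=a)$.

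It remains to condition on $\sum_lB_l\le n$. This sum has mean $\lambda m\le(1-\varepsilon/2)n$, and Chernoff's bound gives

$$
\mathbf P\Big(\sum_lB_l>n\Big)\le\exp\big\{n\big(\varepsilon/2+\log(1-\varepsilon/2)\big)\big\}\le e^{-n\varepsilon^2/8}=:\pi .
$$

The condition $\eta\le1$ implies $\pi\le1/2$. Conditioning therefore multiplies probabilities by at most $(1-\pi)^{-1}\le2^{3\pi}$. As $(2k)^\gamma2^{3\pi}\le k^{2\gamma+3\pi}\le k^\eta$, the first claim follows. For the second claim,

$$
\sum_a\big(\mathbf P(\hat d=a)-\mathbf P(d(G_m)=a)\big)_+\le(1-k^{-\eta})\sum_a\mathbf P(\hat d=a)\le\eta\log k .\qquad\square
$$

## C The effect of one update

**Proposition 2.** *Under the conditions of Theorem 1, $\mathbf E(w_{l,a}(y)^\theta\mid\mathcal F_{l-1})\le e^{12h^2}\Gamma_a$.*

*Proof.* Lemma 1 gives $w_{l,a}(y)\le w_a'$. Put $b_a=\langle u_a,\mu\rangle+\gamma\|u_a\|^2/2$. Since $\|u_a\|\le2\kappa\le1$, Lemma 2 yields

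$$
\begin{aligned}
\mathbf E\big((w_a')^\theta\mid\mathcal F_{l-1}\big)
&\le\bar w_a^{\,\theta}\big\{(1-\lambda h)e^{\theta hg_a}+\lambda h+\theta hb_a\big\}\\
&=\bar w_a^{\,\theta}\big\{e^{\theta hg_a}(1+\theta hb_a)+h(\lambda+\theta b_a)(1-e^{\theta hg_a})\big\}.
\end{aligned}
$$

By (3), we have $0\le\lambda+\theta b_a\le3$. Lemma 1 gives $g_a\ge-1$, so that $1-e^{\theta hg_a}\le2h$ and $e^{\theta hg_a}\ge1/2$. The last term in braces is therefore at most $12h^2e^{\theta hg_a}$, and the entire expression is at most

$$
\bar w_a^{\,\theta}\exp\{\theta h(g_a+b_a)+12h^2\}.
$$

Finally, $\|\mu\|\le r$ implies

$$
g_a+b_a=\frac\gamma2s_a+\langle u_a,\mu\rangle-r\|v_a-u_a\|\le\frac\gamma2s_a+\langle v_a,\mu\rangle .\qquad\square
$$

**Lemma 1.** *Under the conditions of Theorem 1, we have $\sum_aw_a'\ge1$, and $g_a\ge-1$ for all $a$.*

*Proof.* When $B_l=1$, the first claim follows from $x_+\ge x$ and $\sum_a\bar w_au_a=0$. When $B_l=0$, it suffices to show that $\sum_a\bar w_ag_a\ge0$. Define

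$$
J=\sum_a\bar w_a\|v_a\|^2\,1\{\|v_a\|>\kappa\}.
$$

Centering does not increase a second moment, so $\sum_a\bar w_a\|u_a\|^2\le\sum_a\bar w_a\|\tilde v_a\|^2$. Hence,

$$
\sum_a\bar w_a(s_a-\|u_a\|^2)\ge J/4 .
$$

Next, $\sum_aw_{l-1,a}\equiv1$ implies $\sum_a\bar w_av_a=0$. Consequently, $\bar v=-\sum_a\bar w_a(v_a-\tilde v_a)$, and

$$
\sum_a\bar w_a\|v_a-u_a\|\le2\sum_a\bar w_a\|v_a-\tilde v_a\|\le2J/\kappa .
$$

Combining these bounds gives $\sum_a\bar w_ag_a\ge(\gamma/8-2r/\kappa)J=0$.

For the second claim, note that $\gamma s_a/2\ge r\|v_a-\tilde v_a\|$. Indeed, the right side vanishes when $\|v_a\|\le\kappa$, and otherwise $\gamma\|v_a\|^2/8\ge2r\|v_a\|$. Therefore, $g_a\ge-\gamma\|u_a\|^2/2-r\|\bar v\|\ge-1$. $\square$

**Lemma 2.** *Suppose that the conditions of Theorem 1 hold and that $c_0=c_0(q,K)$ is sufficiently large. If $X$ has the moments specified in Assumption 1 and $\|u\|\le2\kappa$, then*

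$$
\lambda\,\mathbf E\big[(1+\langle u,X\rangle/\lambda)_+^\theta-1\big]\le\theta\Big(\langle u,\mu\rangle+\frac\gamma2\|u\|^2\Big).
$$

*Proof.* Let $D(x)=(1+x)_+^\theta-1-\theta x$, and let $q_0=q\wedge3$. For $x>-1$, we have $D''(x)=\theta\gamma(1+x)^{\gamma-1}$. This is at most $\theta\gamma$ for $x\ge0$, and at most $\theta\gamma(1+2|x|)$ for $-1/2\le x<0$. For $x<-1/2$, we have $D(x)\le\theta|x|\le\theta2^{q-1}|x|^q$. Thus, for all real $x$,

$$
D(x)/\theta\le\frac\gamma2x^2+\gamma|x|^{q_0}+2^{q-1}|x|^q .
$$

Assumption 1 gives $\mathbf E\langle u,X\rangle^2\le(1+r^2)\|u\|^2$ and $\mathbf E|\langle u,X\rangle|^q\le(K+1)^q\|u\|^q$. Since $\lambda\ge1$, it follows that

$$
\frac\lambda\theta\,\mathbf ED\Big(\frac{\langle u,X\rangle}\lambda\Big)\le\frac\gamma2\|u\|^2\Big\{\frac{1+r^2}\lambda+2(K+1)^{q_0}(2\kappa)^{q_0-2}+2^q(K+1)^q\frac{(2\kappa)^{q-2}}\gamma\Big\}.
$$

Because $r^2\le\varepsilon/4$, the first term in braces is at most $1-\varepsilon/5$. Also, $\kappa^{q_0-2}\le\max\{\kappa,\kappa^{q-2}/\gamma\}$. By (3), the other two terms therefore sum to at most $\varepsilon/5$ when $c_0$ is large enough. $\square$

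## D The effect of one Gaussian increment

**Proposition 3.** *Under the conditions of Theorem 1,*
$$
\mathbf E_Z\,w_{l-1,a}(y+h\mu+\sqrt hZ)^\theta\ge e^{-Ch^{3/2}}\,\Gamma_a .
$$

*Proof.* We may assume that $\bar w_a>0$. All expectations in this proof are over $Z$. Write $v=v_a$, and define

$$
W=w_{l-1,a}(y+\sqrt hZ)/\bar w_a,\qquad L=\exp\big(\sqrt h\langle\mu,Z\rangle-h\|\mu\|^2/2\big).
$$

Then $W$ is bounded and non-negative, with $\mathbf EW=1$ and $\mathbf E(WZ)=\sqrt h\,v$. By a change of measure, the left side of the claim equals $\bar w_a^{\,\theta}\,\mathbf E(W^\theta L)$.

*Case 1: $\|v\|>\kappa$.* The entropy inequality $\mathbf E(W\log W)\ge\mathbf E(Wf)-\log\mathbf Ee^f$, with $f=\sqrt h\langle v,Z\rangle$, gives $\mathbf E(W\log W)\ge h\|v\|^2/2$. Applying Jensen's inequality under the probability measure with density $W$, we obtain

$$
\frac1h\log\mathbf E(W^\theta L)\ \ge\ \frac1h\,\mathbf E\big[W(\gamma\log W+\log L)\big]\ \ge\ \frac\gamma2\|v\|^2+\langle v,\mu\rangle-\frac{r^2}2 .
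$$

Subtracting $\theta(\langle v,\mu\rangle+\gamma\|v\|^2/8)$ from the right side leaves at least

$$
\frac\gamma4\|v\|^2-\gamma r\|v\|-\frac{r^2}2 .
$$

This is non-negative because $r<\gamma\|v\|/16$, which proves the claim in this case.

*Case 2: $\|v\|\le\kappa$.* Put $\beta=\theta/\gamma\ge3$. Maximizing $\theta xt-x^\theta L$ over $x\ge0$ shows that, for every real $t$,

$$
W^\theta L\ge\theta Wt-\gamma\,t_+^{\beta}L^{-1/\gamma}.
$$

Take $t=1+\sqrt h\langle b,Z\rangle$ with $b=\mu+\gamma v$. This gives

$$
\mathbf E(W^\theta L)\ge\theta\big(1+h\langle b,v\rangle\big)-\gamma H(\sqrt h), \tag{5}
$$

where

$$
H(s)=\mathbf E\Big[(1+s\langle b,Z\rangle)_+^\beta\exp\Big(-\frac{s\langle\mu,Z\rangle}\gamma+\frac{s^2\|\mu\|^2}{2\gamma}\Big)\Big].
$$

The function $x\mapsto(1+x/\beta)_+^\beta$ has a locally absolutely continuous second derivative, and its derivatives of orders $0$ through $3$ are bounded by $e^{|x|}$. By (3), both $\|\beta b\|$ and $\|\mu\|/\gamma$ are at most 1. So, for $s\in[0,1]$, the third derivative of the integrand with respect to $s$ is bounded by

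$$
C\exp\big\{C|\langle\beta b,Z\rangle|+C|\langle\mu/\gamma,Z\rangle|\big\},
$$

whose expectation is bounded by an absolute constant.

We may therefore expand $H$ to second order at zero. The constant term is 1, and the linear term vanishes. Since $\beta(\beta-1)=\beta/\gamma=\theta/\gamma^2$, the coefficient of $s^2$ is

$$
\frac{\beta(\beta-1)}2\|b\|^2-\frac\beta\gamma\langle b,\mu\rangle+\frac{\theta}{2\gamma^2}\|\mu\|^2=\frac\theta{2\gamma^2}\|b-\mu\|^2=\frac\theta2\|v\|^2 .
$$

Substituting $H(\sqrt h)\le1+\theta h\|v\|^2/2+Ch^{3/2}$ into (5) yields

$$
\mathbf E(W^\theta L)\ge1+\theta h\Big(\langle v,\mu\rangle+\frac\gamma2\|v\|^2\Big)-Ch^{3/2}.
$$

The middle term is at most $2h$ in absolute value. The claim now follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. $\square$

## E Proof of Theorem 2

**Part (i).** We may assume that $q\le4$, since Assumption 1 is preserved when $q$ is decreased. We may also assume that $R\delta_n$ is smaller than any constant depending on $(q,K)$, for otherwise the bound is trivial. Taking $\varepsilon=\delta_n$, we have

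$$
\frac r\varepsilon=Rn^{-1/q}\le R\delta_n,\qquad
\Big(\frac{r^{q-2}}\varepsilon\Big)^{\frac1{q-1}}=R^{\frac{q-2}{q-1}}\delta_n,\qquad
e^{-n\varepsilon^2/8}\le c\,\delta_n .
$$

Thus, $\eta\le cR\delta_n$. Apply Theorem 1 to the rule $y\mapsto d(\sqrt{1-\varepsilon}\,y)$. The vector $\sqrt{1-\varepsilon}\,G_m$ has law $N(\sqrt{1-\varepsilon}\,\mu,I/n)$, whose total variation distance from $\mathcal L(G_n)$ is at most $\varepsilon\sqrt n\|\mu\|\le R\delta_n$. The triangle inequality completes the proof.

**Part (ii).** Let $F$ be the distribution function of $T=T(G_n)$ when $\mu=0$, and let $F^{-1}$ be its quantile function. With an independent uniform variable $V$, put

$$
U=F(T-)+V\big(F(T)-F(T-)\big).
$$

When $\mu=0$, the variable $U$ is uniform and $T=F^{-1}(U)$ almost surely. By absolute continuity, the latter identity holds for every $\mu$.

Let $k=\lceil ne^{R^2}\rceil$, apply part (i) to $d=\lceil kU\rceil$, and set $\hat T=F^{-1}((\hat d-\frac12)/k)$. The likelihood ratio of $N(\mu,I/n)$ with respect to $N(0,I/n)$ has second moment at most $e^{R^2}$. By the Cauchy-Schwarz inequality,

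$$
\mathbf P(d=a)\le(e^{R^2}/k)^{1/2}\le n^{-1/2}\qquad\text{for all }a.
$$

The events $\{U\le F(s)\}$ and $\{(d-\frac12)/k\le F(s)\}$ can differ for only one value of $d$. Hence, the Kolmogorov distance is at most $cR\delta_n\log k+n^{-1/2}$, which gives the stated bound. $\square$

## F Proof of Theorem 3

Throughout this appendix, $e_1,\dots,e_p$ are the standard basis vectors.

**Part (i).** If $r_n\to0$, then Theorem 1 applies with $\varepsilon=r_n^{((q\wedge3)-2)/2}+n^{-1/4}$, and both $\varepsilon$ and $\eta$ tend to zero. By monotonicity and passage to a subsequence, the converse follows from the last assertion, which we now prove.

Let $A=(1+r^2/4)^{1/2}$ and $t=r/(2A)$. Let $Q_0$ put mass $(1\mp t)/2$ at $r/2\pm A$, and let $Q_1$ interchange these two masses. Their means are $0$ and $r$, and both variances are 1. Their Kullback-Leibler divergence satisfies

$$
\mathrm{KL}(Q_1\|Q_0)=2t\operatorname{artanh}(t)=2t\operatorname{arsinh}(r/2)\le\frac{r^2}{2A}.
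$$

Let $P_0=Q_0^{\otimes p}$, and obtain $P_j$ by replacing the $j$th factor with $Q_1$. Under each of these laws, Hoeffding's lemma shows that centered unit projections are sub-Gaussian with variance proxy $A^2\le5/4$. Their $L^q$ norms are thus at most $2^{1/q}A\sqrt{q/e}\le\sqrt q$, and Assumption 1 holds.

Choose $s\in(0,r)$ and constants $b',b$ such that

$$
\frac{r^2}{2A}<b'<b<\frac{s^2}2\liminf\frac{m_n}n,
$$

and take $p=\lceil e^{bn}\rceil$. Consider the test that rejects when some coordinate of $G_{m_n}$ exceeds $s$. Its size is at most $pe^{-m_ns^2/2}\to0$, and its power at each $re_j$ tends to one.

For the data, let $L_j=dP_j^n/dP_0^n$. Under $P_0^n$, these variables are i.i.d. with mean 1. Truncating them at $e^{b'n}$ gives

$$
\mathbf E_0\Big|\frac1p\sum_jL_j-1\Big|\le2P_1^n(\log L_1>b'n)+\big(e^{b'n}/p\big)^{1/2}\to0,
$$

where the first term vanishes by the law of large numbers. So, for any test, the average power differs from the size by $o(1)$. Its rejection probability must then differ from the Gaussian one by at least $1/2-o(1)$ under one of $P_0,\dots,P_p$.

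**Part (ii).** Let $p=n$ and $u=(1,\dots,1)/\sqrt p$. Let $P_\pm$ be the law of $\pm\xi u+(I-uu^\top)Z$, where $\xi$ is independent of $Z$, equals $\sqrt n$ with probability $1/n$, and is zero otherwise. The means are $\pm u/\sqrt n$, and the covariance matrices are at most $I$.

The Gaussian rule $\operatorname{sign}\langle u,G_m\rangle$ identifies the sign with error probability at most $\Phi(-\sqrt{0.9})<0.172$. On the other hand, the two samples have the same conditional law when all $n$ copies of $\xi$ vanish. Hence, any rule has error probability at least $\frac12(1-1/n)^n$ under one of the two laws, and this exceeds $0.183$ for large $n$.

**Part (iii).** Let $r=n^{-1/2}$ and $q'=2\lceil q/2\rceil\ge4$. Let $P_0$ be a law on $\{\pm1\}^p$ with $q'$-wise independent uniform coordinates and with support size $M\le(2p)^{q'}$. A standard construction is to evaluate a random polynomial of degree less than $q'$ at $p$ distinct points of a field of size $2^{\lceil\log_2p\rceil}$, and then apply a non-trivial additive character.

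Let $P_j$ have density $1+rx_j$ with respect to $P_0$. Its mean is $re_j$, and its second moment matrix is $I$. Under $P_0$, the $q'$th moment of a projection is the same as for independent signs. Since the densities are at most 2, Khintchine's inequality bounds the $L^q$ norms of centered unit projections by $\sqrt{2(q+1)}+1\le3\sqrt q$. Thus, $P_0,\dots,P_p$ satisfy Assumption 1.

Let $d$ return the signs of all $p$ coordinates. Suppose that a rule $S\in\{\pm1\}^p$ reproduces its law within $\delta=1/250$ under each of $P_0,\dots,P_p$. Put $L_j=\prod_{i\le n}(1+rX_{ij})$, so that $\mathbf E_0L_j^2\le e$. Since $2\Phi(\sqrt{1/2})-1>1/2$, we have $\mathbf E_0(L_jS_j)\ge1/2-2\delta$. Under $P_0$, couple $S$ with a uniform sign vector $S'$ so that $\mathbf P_0(S\ne S')\le\delta$. Then

$$
\mathbf E_0(L_jS_j')\ge\tfrac12-2\delta-2\sqrt{e\delta}\ge\tfrac14 .
$$

For a sample $\mathbf x=(x_1,\dots,x_n)$ and $t=1/(4e)$, define

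$$
f(\mathbf x,S')=t\sum_jL_j(\mathbf x)S_j'-\frac{t^2}2\sum_jL_j(\mathbf x)^2 .
$$

For each fixed $\mathbf x$, we have $\mathbf Ee^{f(\mathbf x,S')}\le1$. Summing over the at most $M^n$ possible samples gives $\mathbf E_0e^{f(\mathbf X,S')}\le M^n$. By Jensen's inequality,

$$
\frac p{32e}=\frac{tp}4-\frac{t^2ep}2\le\mathbf E_0f(\mathbf X,S')\le nq'\log(2p).
$$

This is false for large $n$ if $p=\lceil c'n\log n\rceil$ and $c'=c'(q)$ is sufficiently large. The rule $d$ has $2^p$ outcomes, and so the result follows. $\square$

## G Proof of Proposition 1

Let $n_0=\lceil\sqrt{n\rho_n}\rceil$ and $t_n=(\rho_n/n_0)^{1/8}$. Then $n_0=o(n)$, $t_n\to0$ and $n_0t_n^4\to\infty$. Hold out $2n_0$ observations, and form $n_0$ pairwise differences divided by $\sqrt2$. These vectors are centered, have covariance $\Sigma$, and satisfy $L^4$-$L^2$ moment equivalence.

Apply Lemma 3 with $\log(1/\delta)=n_0t_n^4$. For large $n$, it provides a symmetric matrix $S$ such that, with probability tending to one,

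$$
\|S-\Sigma\|_{\rm op}\le ct_n^2\|\Sigma\|_{\rm op}\le\tfrac14t_n\|\Sigma\|_{\rm op}.
$$

On this event, the matrix $\hat\Sigma=S+t_n\|S\|_{\rm op}I$ satisfies

$$
\Sigma+\tfrac12t_n\|\Sigma\|_{\rm op}I\preceq\hat\Sigma\preceq\Sigma+2t_n\|\Sigma\|_{\rm op}I .
$$

The hold-out sample mean $\tilde\mu$ satisfies $\mathbf E\|\tilde\mu-\mu\|^2\le t_n^8\|\Sigma\|_{\rm op}$. By Markov's inequality, $\|\tilde\mu-\mu\|^2\le t_n^4\|\Sigma\|_{\rm op}$ with probability at least $1-t_n^4$. On the intersection of the two events,

$$
\|\hat\Sigma^{-1/2}(\mu-\tilde\mu)\|^2\le2t_n^3=:r_n^2 .
$$

Conditionally on such a hold-out set, the remaining $n-2n_0$ observations satisfy Assumption 1 with $(\mu_0,\Sigma_0,q,r)=(\tilde\mu,\hat\Sigma,4,r_n)$. The result follows from Theorem 1 with $\varepsilon=r_n^{1/2}+n^{-1/4}$. If $\hat\Sigma$ is not positive definite, the rule may be defined arbitrarily. $\square$

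## H Background results

**Lemma 3** (Robust covariance estimation [1, Theorem 1], without contamination). *Let $\xi_1,\dots,\xi_{n_0}$ be i.i.d. centered vectors with covariance $\Sigma\ne0$, satisfying $L^4$-$L^2$ moment equivalence with constant $K'$, and put $\rho=\operatorname{tr}(\Sigma)/\|\Sigma\|_{\rm op}$. There is a constant $c=c(K')$ such that, for each $\delta\in(0,1)$, there is a symmetric estimator $S$ satisfying*

$$
\|S-\Sigma\|_{\rm op}\le c\,\|\Sigma\|_{\rm op}\sqrt{\frac{\rho+\log(1/\delta)}{n_0}}
$$

*with probability at least $1-\delta$, whenever $n_0\ge c(\rho+\log(1/\delta))$.*
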